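# Bounds on the Capacity of the Dispersive Regular Perturbative Fiber-Optical Channel with Periodic Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order regular perturbative channel is a standard approximation of the optical fiber. Keykhosravi, Durisi, and Agrell proved that its capacity pre-log is 3 when dispersion is neglected and a sampling receiver is used. We remove both assumptions. We consider single-channel transmission of band-limited periodic frames, with ideal distributed amplification, additive white Gaussian noise, and any receiver whose band contains the signal band. Let $s$ be the signal-to-noise ratio and $a$ the mean nonlinear phase shift. We prove the following. *i)* For all parameter values, the capacity per symbol is within $5.6$ nats of $\ln(1+s+sa^2)$, so the pre-log is always 3. *ii)* For the receiver that observes exactly the signal band, we determine the capacity up to an explicit error that vanishes as $s\to\infty$, and we find the constant in its high-power expansion. The errors are uniform in the dispersion and the frame length. *iii)* For every receiver, the capacity is $\ln(s(1+4a^2))+o(1)$, uniformly in $a$, when $s$, the frame length, and the accumulated dispersion all tend to infinity. These results concern the perturbative model and not the physical fiber.

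## I. Introduction

Long-haul communication relies on optical fibers, in which Kerr nonlinearity, chromatic dispersion, and amplifier noise act together. Their joint effect is described by the stochastic nonlinear Schrödinger (NLS) equation, whose capacity is unknown. For its split-step discretization, Kramer *et al.* [2] proved the upper bound $\ln(1+\mathrm{SNR})$, where SNR is the signal-to-noise ratio. More is known when dispersion is neglected and the output is sampled. The pre-log, i.e., the limit of capacity divided by the logarithm of the power, is then $1/2$ [3]. Intermediate powers and optimal inputs for that channel are studied in [4] and [5].

A common way to simplify the NLS equation is to expand its solution to first order in the nonlinearity [6], [7]. This gives the *regular perturbative channel* (RPC). Keykhosravi, Durisi, and Agrell [1] asked how this approximation affects capacity. With zero dispersion and a sampling receiver, the RPC becomes
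$$\mathbf y=\mathbf x+j\eta|\mathbf x|^2\mathbf x+\mathbf n. \tag{1}$$
They bounded the capacity of (1) from both sides and showed that its pre-log is 3 [1, Ths. 1–3]. They identified the two assumptions behind (1) as the shortcomings of their analysis, and left dispersion and other receivers for future work.

Capacity bounds for dispersive perturbative models have been developed for multiuser systems [8]–[10]. The closest to our work is that of Ramachandran [10], who reports a pre-log of 3 when the powers of all users grow together. His model retains only cross-phase modulation, so each user's channel is linear once the interferers are fixed. In the single-channel RPC, by contrast, the output is cubic in the user's own symbols, and four-wave mixing couples all of them.

In this paper, we treat the single-channel RPC with all first-order mixing terms, for periodic frames of any length. We make three contributions.

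First, we extend the bounds of [1] to arbitrary dispersion, for a receiver that observes the signal band. The bounds meet at high SNR and give the exact high-power constant. In the special case (1), our upper bound strictly improves [1, Th. 3].

Second, for every receiver whose band contains the signal band, we determine the capacity within an absolute constant at all powers. This includes the receiver that observes the whole broadened spectrum.

Third, for all these receivers, we obtain the capacity in closed form in the joint limit of high SNR, strong dispersion, and long frames.

The main structural fact is that the noiseless in-band RPC is a diffeomorphism that shrinks no distance by more than the factor $\sqrt3/2$, whatever the dispersion and frame length. Several of our tools come from earlier work. Combining a Jacobian-weighted input, the entropy power inequality, and the duality bound of [11] is the method of [1] in the scalar case. The sector inequality behind the factor $\sqrt3/2$ is known from the complex Ginzburg–Landau equation [12]. The conditioning argument in Lemma 3 adapts an idea from mean-field approximation [13]–[15].

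Section II defines the channel, and Section III states the theorems. Section IV evaluates the bounds, and Section V discusses them. All proofs are in the appendices.

*Notation:* Boldface letters are random, and $\bar x$ is the complex conjugate of $x$. Logarithms are natural, and $\gamma_{\mathrm E}$ is Euler's constant. We write $I(\cdot\,;\cdot)$, $h(\cdot)$, and $H(\cdot)$ for mutual information, differential entropy, and entropy. The derivative $Df$ of a map on $\mathbb C^K$ is a real matrix acting on $\mathbb R^{2K}$. Traces and determinants of Hermitian $K\times K$ matrices are the complex ones. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_1$ is the sum of the singular values.

## II. Channel Model

The fiber has length $L$, dispersion parameter $\beta_2\in\mathbb R$, nonlinear coefficient $\gamma>0$, and ideal distributed amplification. The transmitter uses one polarization and bandwidth $W$. It sends frames of $K\ge1$ symbols and duration $T=K/W$. As in split-step models, each frame is treated as one period of a periodic signal, and different frames do not interact.

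Let $\mathcal K=\{1,\dots,K\}$ and $\omega_l=2\pi l/T$. For $x\in\mathbb C^K$, the linearly propagated field is
$$u_x(z,t)=\frac1{\sqrt K}\sum_{k\in\mathcal K}x_k\phi_k(z,t),\qquad \phi_l(z,t)=e^{j\omega_lt+j\beta_2\omega_l^2z/2}.$$
Its power is $p=\|x\|^2/K$ at every $z$. The output of the continuous-time RPC is [1, Sec. II], [6]
$$u_{\mathbf x}(L,\cdot)+j\gamma\int_0^L\mathcal D_{L-z}\big[|u_{\mathbf x}(z,\cdot)|^2u_{\mathbf x}(z,\cdot)\big]\,dz+\text{noise}, \tag{2}$$
where $\mathcal D_z$ is linear propagation over distance $z$. The noise is white and circularly symmetric Gaussian, with power $P_N>0$ in bandwidth $W$.

A *receiver* is a set of harmonics $\mathcal R$ with $\mathcal K\subseteq\mathcal R\subseteq\mathbb Z$. The *in-band receiver* $\mathcal R=\mathcal K$ is the matched filter. The receiver $\mathcal R=\mathbb Z$ observes the whole waveform.

Let $\langle\cdot\rangle$ denote the average over $(z,t)\in[0,L]\times[0,T]$. The $\phi_l$ are orthonormal under this average. Set $\eta=\gamma L$, and $x_l=0$ for $l\notin\mathcal K$. Projecting (2) onto $\phi_l(L,\cdot)$ gives
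$$\mathbf y_l=\mathbf x_l+j\eta\, g_l(\mathbf x)+\mathbf n_l,\qquad l\in\mathcal R, \tag{3}$$
with independent $\mathbf n_l\sim\mathcal{CN}(0,P_N)$ and
$$g_l(x)=\sqrt K\,\langle|u_x|^2u_x\bar\phi_l\rangle=\frac1K\sum_{i-k+m=l}x_i\bar x_kx_m\,\chi\big((i-k)(m-k)\big). \tag{4}$$
Here,
$$\chi(q)=\int_0^1e^{-j\vartheta qy}\,dy,\qquad \vartheta=\frac{\beta_2L(2\pi W)^2}{K^2}. \tag{5}$$
Only index differences enter (4), so centering the band changes nothing. For $K=1$, the channel (3) is exactly (1).

The capacity in nats per symbol is
$$\mathcal C=\frac1K\sup\big\{I(\mathbf x;\mathbf y):\ \mathrm E\|\mathbf x\|^2\le KP\big\}.$$
We use the dimensionless parameters
$$s=\frac P{P_N},\qquad a=\eta P,\qquad \zeta=|\beta_2|L(2\pi W)^2.$$
We also use the mean four-wave-mixing efficiency
$$\rho=\frac1{K^3}\sum_{\substack{i,k,m\in\mathcal K\\ i-k+m\in\mathcal K}}\big|\chi\big((i-k)(m-k)\big)\big|^2\in(0,1]. \tag{6}$$
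It is small for long frames and strong dispersion. Specifically, we show in Appendix V that
$$\rho\le\frac2K+\frac{16}\zeta\ln\frac{e\zeta}4,\qquad \zeta\ge4. \tag{7}$$

## III. Analytical Results

Theorems 1–3 bound the capacity with the in-band receiver and give its high-power expansion. Theorem 4 covers all receivers, and Theorem 5 treats strong dispersion. Unless a restriction is stated, the results hold for all $K\ge1$, $\beta_2\in\mathbb R$, and $P,P_N,\eta>0$.

### A. Capacity Analysis with the In-Band Receiver

Let $g_{\mathcal K}=(g_l)_{l\in\mathcal K}$, $B(x)=Dg_{\mathcal K}(x)$, and $f(x)=x+j\eta g_{\mathcal K}(x)$. Define
$$Z(\lambda)=\int_{\mathbb C^K}\det Df(x)\,e^{-\lambda\|x\|^2}dx,\qquad S(P)=\frac1{\pi eP_N}\min_{\lambda>0}e^{\lambda P}Z(\lambda)^{1/K}. \tag{8}$$

**Theorem 1.** For every receiver,
$$\mathcal C\ge\ln\big(1+S(P)\big)\ge\ln\big(1+s(1+c_0a^2)\big), \tag{9}$$
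where
$$c_0=\max\big\{3e^{-2\gamma_{\mathrm E}},\ 4e^{-\rho(7-3\ln\rho)}\big\}>0.945.$$
The last rate in (9) is achievable with i.i.d. Gaussian symbols.

*Proof:* See Appendix I.

**Theorem 2.** For the in-band receiver,
$$\mathcal C\le\ln S(P)+6\ln(1+\Delta),\qquad \Delta=\min\Big\{\frac2{\sqrt{3s}},\Big(\frac{16}{sa^2}\Big)^{1/6}\Big\}. \tag{10}$$
Furthermore,
$$\ln S(P)\le\ln\big(s(1+4a^2)\big)+\epsilon_0,\qquad \epsilon_0=\begin{cases}0,&a\ge1,\\ \min\{0.19,\ 7\rho^{1/10}\},&a<1.\end{cases} \tag{11}$$
If $K=1$, then also $\mathcal C\le\ln S(P+P_N)$.

*Proof:* See Appendix II.

Thus $\ln(1+S(P))$ is within $7/\sqrt s$ nats of the in-band capacity, for every dispersion, frame length, and nonlinearity.

For $K=1$, we have $Z(\lambda)=\pi(\lambda^2+6\eta^2)/\lambda^3$, and the first inequality in (9) is [1, Th. 1]. In our notation, [1, Th. 3] reads $\mathcal C\le\ln S(P+P_N+b_0\sqrt{P_N/\eta})$ for a constant $b_0>0$. Theorem 2 removes the last term.

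**Theorem 3.** Let $\boldsymbol\xi\sim\mathcal{CN}(0,I_K)$ and
$$c=\frac{e^2}{27}\big(\mathrm E\det B(\boldsymbol\xi)\big)^{1/K}.$$
Then $c_0\le c\le4$, and for the in-band receiver,
$$0\le\mathcal C-\ln\frac{c\,\eta^2P^3}{P_N}\le6\ln\bigg(1+\Big(\frac{16(1+1/s)}{a^2}\Big)^{1/6}\bigg). \tag{12}$$

*Proof:* See Appendix III.

The constant $c$ depends only on $K$ and $\vartheta$. For $K=1$, it equals $2e^2/9$, a value that can also be deduced from [1, Ths. 1 and 3].

### B. Capacity Analysis with an Arbitrary Receiver

**Theorem 4.** Let $\epsilon=24\zeta^{-1/4}$ and $\kappa=\min\{2\sqrt2,\,2+\epsilon\}$, with $\kappa=2\sqrt2$ if $\zeta=0$. For every receiver and every $\delta>0$,
$$\mathcal C\le\ln\Big(s+\frac2{\delta^2}\Big)+2\ln(1+\delta+\kappa a)+6\ln(1+R), \tag{13}$$
where
$$R=\Big(\frac{24a^2}{s\delta^4}+\frac{16a^2}{s^2\delta^6}\Big)^{1/2}.$$
Furthermore,
$$-0.06\le\mathcal C-\ln(1+s+sa^2)\le5.6. \tag{14}$$

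*Proof:* See Appendix IV.

*Pre-log analysis:* Fix $\eta$ and $P_N$, and let $P\to\infty$. From (9), and from (13) with $\delta=\sqrt a$,
$$\ln0.945\le\mathcal C-\ln\frac{\eta^2P^3}{P_N}\le\ln8+o(1). \tag{15}$$
The $o(1)$ term is uniform in $K$, $\beta_2$, and the receiver. Hence the pre-log is 3. This remains true if the upper or lower limit as $K\to\infty$ is taken first.

### C. Capacity Analysis for Strong Dispersion

**Theorem 5.** There is an absolute constant $c_*$ such that, for every receiver, every $a>0$, and all $s\ge1$, $\zeta\ge4$, and $K\ge1$,
$$\Big|\mathcal C-\ln\frac{P(1+4\eta^2P^2)}{P_N}\Big|\le c_*\min\{s,\zeta,K\}^{-1/12}. \tag{16}$$
The same estimate holds for the rate of i.i.d. $\mathcal{CN}(0,P)$ symbols.

*Proof:* See Appendix V.

## IV. Numerical Examples

We take $L=5000$ km, $\eta=6350\ \mathrm W^{-1}$, and $P_N=-21.3$ dBm from [1]. We set $W=125$ GHz, $\beta_2=-21.7\ \mathrm{ps^2/km}$, and $K\ge2^{16}$. Then $\zeta\approx6.69\cdot10^4$, and (7) gives $\rho\le0.0026$. Therefore
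$$3.749\le c_0\le c\le4.$$
The high-power in-band capacity is thus known within $0.1$ bit per symbol. It exceeds that of (1) by at least $1.19$ bits.

Table I gives bounds at finite powers. Its last column is $\ln S(P+P_N)$ for $K=1$, bounded by taking $\lambda=3/(P+P_N)$ in (8).

**Table I.** In-band capacity bounds in bits per symbol, rounded outward.

| $P$ (dBm) | Closed-form lower bound (9) | Upper bound (10)–(11) | Upper bound for (1) |
|---|---|---|---|
| 0 | 14.32 | 15.24 | 13.21 |
| 10 | 24.28 | 24.65 | 23.10 |
| 20 | 34.24 | 34.43 | 33.06 |
| 30 | 44.21 | 44.34 | 43.03 |

The constants in (14) and (16) have not been optimized. For this link, we use Theorem 5 only as an asymptotic statement.

## V. Discussion and Conclusion

The pre-log of 3 found in [1] is not caused by neglecting dispersion or by sampling. For periodic frames, it holds for every dispersion and for every receiver band containing the signal band.

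By (9), the capacity of the RPC exceeds $\ln(1+s)$ at every power, whereas the split-step NLS channel never exceeds $\ln(1+\mathrm{SNR})$ [2]. Theorem 5 identifies the excess in the strong-dispersion limit as $\ln|1+2ja|^2$. This can be read as the spurious gain created by replacing the rotation $e^{2ja}$ with $1+2ja$. In the example of Section IV, dispersion makes the excess larger.

Some questions remain. At a fixed dispersion, we have the exact high-power constant only for the in-band receiver, and we have not shown that it converges as $K\to\infty$. Nonperiodic signaling and higher perturbation orders are not covered.

## Appendix I: Proof of Theorem 1

### A. The matrices $A$ and $B$

For an integrable real function $w(z,t)$, let $\mathcal A[w]$ be the Hermitian matrix with entries $\langle w\bar\phi_l\phi_k\rangle$, $l,k\in\mathcal K$. Then
$$v^\dagger\mathcal A[w]v=K\langle w|u_v|^2\rangle,\qquad \operatorname{tr}\mathcal A[w]=K\langle w\rangle,\qquad\|\mathcal A[w]\|_1\le K\langle|w|\rangle. \tag{17}$$
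The last bound follows by splitting $w$ into its positive and negative parts.

For convex $\varphi$, we have Berezin's inequality [16]
$$\operatorname{tr}\varphi(\mathcal A[w])\le K\langle\varphi(w)\rangle. \tag{18}$$
To see this, let $v_1,\dots,v_K$ be orthonormal eigenvectors. The functions $K|u_{v_i}|^2$ are probability densities under $\langle\cdot\rangle$, and they sum to $K$ pointwise. Apply Jensen's inequality to each and add.

Put $A=A(x)=\mathcal A[|u_x|^2]$. Differentiating (4) gives
$$Bv=2Av+\tilde A\bar v,\qquad \tilde A_{lk}=\langle u_x^2\bar\phi_l\bar\phi_k\rangle.$$
Thus $B$ is a symmetric real operator, $\operatorname{tr}B=4Kp$, and
$$v^\dagger(Bv)=K\big\langle2|u_xu_v|^2+u_x^2\bar u_v^2\big\rangle. \tag{19}$$
Taking real parts shows that $A\preceq B\preceq3A$ as real operators. If $x\ne0$, then $A\succ0$, because a nonzero trigonometric polynomial vanishes only on a null set.

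### B. Invertibility and the Jacobian

**Lemma 1.** For $x,x'\in\mathbb C^K$ and $v=x'-x$,
$$\|f(x')-f(x)\|\ge\max\Big\{\frac{\sqrt3}2\|v\|,\ \frac{\eta\|v\|^3}{4K}\Big\},\qquad\|g_{\mathcal K}(x')-g_{\mathcal K}(x)\|\ge\frac{\|v\|^3}{4K}.$$
The map $f$ is a diffeomorphism of $\mathbb C^K$, and all singular values of $Df$ are at least $\sqrt3/2$. The map $g_{\mathcal K}$ fixes $0$ and is a diffeomorphism of $\mathbb C^K\setminus\{0\}$.

*Proof:* Let
$$Q=v^\dagger\big(g_{\mathcal K}(x')-g_{\mathcal K}(x)\big)=\int_0^1v^\dagger\big(B(x+yv)v\big)\,dy.$$
The function averaged in (19) has values of the form $2r+re^{j\alpha}$ with $r\ge0$. These lie in the closed convex cone $|\arg(\cdot)|\le\pi/6$, so $Q$ does too. Since $v^\dagger(f(x')-f(x))=\|v\|^2+j\eta Q$,
$$\operatorname{Re}\big[e^{-j\pi/6}v^\dagger(f(x')-f(x))\big]\ge\tfrac{\sqrt3}2\|v\|^2,\qquad \operatorname{Im}\big[v^\dagger(f(x')-f(x))\big]=\eta\operatorname{Re}Q.$$
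For complex numbers $u$ and $u'$,
$$\operatorname{Re}\big[(\bar u'-\bar u)(|u'|^2u'-|u|^2u)\big]=\tfrac12(|u|^2+|u'|^2)|u'-u|^2+\tfrac12(|u'|^2-|u|^2)^2\ge\tfrac14|u'-u|^4.$$
Hence $\operatorname{Re}Q\ge K\langle|u_v|^4\rangle/4\ge\|v\|^4/(4K)$. The Cauchy–Schwarz inequality now gives all three distance bounds.

Letting $x'\to x$ gives the bound on the singular values. So $f$ is an injective local diffeomorphism, and its image is open. The distance bound shows that the image is also closed, so $f$ is onto. The same argument applies to $g_{\mathcal K}$ on the connected set $\mathbb C^K\setminus\{0\}$, where $B\succ0$. ∎

**Lemma 2.** For every $x$, we have $\det B\ge3^K(\det A)^2$ and
$$\big(1+\eta^2(\det B)^{1/K}\big)^K\le\det Df\le\det(I+4\eta^2A^2). \tag{20}$$
Furthermore, $\det Df(\sqrt b\,x)\le b^{2K}\det Df(x)$ for $b\ge1$.

*Proof:* We may assume $x\neq0$. Let $J$ be multiplication by $j$. The symmetric real operator $A^{-1/2}BA^{-1/2}-2I$ has norm at most 1 and anticommutes with $J$. Its eigenvalues therefore form $K$ pairs $\pm r_i$ with $|r_i|\le1$. This gives
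$$\det B=(\det A)^2\prod_i(4-r_i^2)\ge3^K(\det A)^2.$$

The skew-symmetric matrix $B^{1/2}JB^{1/2}$ has eigenvalues $\pm j\mu_i$ with $\mu_1\ge\dots\ge\mu_K\ge0$. Since $Df=I+\eta JB$,
$$\det Df=\prod_{i=1}^K(1+\eta^2\mu_i^2),\qquad\det B=\prod_{i=1}^K\mu_i^2.$$
Convexity of $y\mapsto\ln(1+e^y)$ gives the left inequality in (20). The scaling claim follows because replacing $x$ by $\sqrt b\,x$ multiplies each $\mu_i$ by $b$.

Bhatia and Kittaneh [17] proved that the ordered singular values of square matrices satisfy
$$2\sigma_i(X^{\mathsf T}Y)\le\sigma_i(XX^{\mathsf T}+YY^{\mathsf T}).$$
Take $X=B^{1/2}$ and $Y=JB^{1/2}$. Because $B+JBJ^{\mathsf T}=4A$, each $\mu_i$ is at most twice the $i$th largest eigenvalue of $A$. This proves the right inequality in (20). ∎

### C. Proof of the first inequality in (9)

For an input of finite power and finite entropy, Lemma 1 gives
$$h(f(\mathbf x))=h(\mathbf x)+\mathrm E\ln\det Df(\mathbf x)\le\ln Z(\lambda)+\lambda\,\mathrm E\|\mathbf x\|^2.$$
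The inequality is the nonnegativity of relative entropy. Equality holds for the input density $\det Df(x)e^{-\lambda\|x\|^2}/Z(\lambda)$.

The minimum in (8) is attained, since $Z(\lambda)^{1/K}\ge\pi/\lambda$. At the minimizer, stationarity says that this density has $\mathrm E\|\mathbf x\|^2=KP$. Therefore
$$K\ln\big(\pi eP_NS(P)\big)=\max_{\mathrm E\|\mathbf x\|^2\le KP}h(f(\mathbf x)). \tag{21}$$
Every receiver observes $f(\mathbf x)$ plus noise. The entropy power inequality in $\mathbb R^{2K}$ [18] gives
$$\frac1KI(\mathbf x;\mathbf y)\ge\ln\Big(1+\frac{e^{h(f(\mathbf x))/K}}{\pi eP_N}\Big). \tag{22}$$
Together, (21) and (22) prove the first inequality.

### D. Proof of the second inequality in (9)

Take $\mathbf x=\sqrt P\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal{CN}(0,I_K)$. By (20) and the convexity of $\ln(1+e^y)$,
$$\frac1Kh(f(\mathbf x))\ge\ln(\pi eP)+\ln\big(1+a^2e^{\mathrm E\ln\det B(\boldsymbol\xi)/K}\big).$$
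By (21) and (22), it suffices to show that $\mathrm E\ln\det B(\boldsymbol\xi)\ge K\ln c_0$.

At each $(z,t)$, the variable $|u_{\boldsymbol\xi}|^2$ is exponential with mean 1. Lemma 2 and (18) give
$$\frac1K\mathrm E\ln\det B\ge\ln3+2\,\mathrm E\ln|u_{\boldsymbol\xi}|^2=\ln3-2\gamma_{\mathrm E}.$$

For the other term in $c_0$, let $\Gamma=K^{-1}\sum_{k\in\mathcal K}\phi_k(z,t)\bar\phi_k(z',t')$ be the covariance of $u_{\boldsymbol\xi}$. Expanding $|\Gamma|^4$ and averaging over both points gives
$$\rho=K\langle\!\langle|\Gamma|^4\rangle\!\rangle. \tag{23}$$
The values $u,u'$ of $u_{\boldsymbol\xi}$ at the two points satisfy $\operatorname{Cov}(|u|^2,|u'|^2)=|\Gamma|^2$ and $\mathrm E[u^2\bar u'^2]=2\Gamma^2$. Hence $\mathrm E\|A-I\|_F^2=K\rho$ and $\mathrm E\|\tilde A\|_F^2=2K\rho$.

Let $\boldsymbol\alpha$ be a uniformly chosen one of the $2K$ eigenvalues of $B(\boldsymbol\xi)/2$. The linear and antilinear parts of $B$ are orthogonal in the Frobenius inner product. Thus
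$$\mathrm E\boldsymbol\alpha=1,\qquad\mathrm E(\boldsymbol\alpha-1)^2=\frac{8K\rho+4K\rho}{8K}=\frac{3\rho}2.$$

We claim that, for $\alpha>0$,
$$\alpha-1-\ln\alpha\le(1-\ln\rho)(\alpha-1)^2+\ln^+(\rho/\alpha), \tag{24}$$
where $\ln^+=\max\{\ln,0\}$. For $\alpha\ge\rho$, Taylor's formula writes the left side as $(\alpha-1)^2$ times
$$\int_0^1\frac{(1-y)\,dy}{(1+y(\alpha-1))^2}\le\int_0^1\frac{dy}{1-y(1-\rho)}\le1-\ln\rho.$$
For $\alpha<\rho$, the left side is at most $\rho-1-\ln\rho+\ln(\rho/\alpha)$, and we apply the case $\alpha=\rho$.

The function $\ln^+(\rho/\alpha)$ is convex and nonincreasing in $\alpha$. Using $B\succeq A$ and (18),
$$\mathrm E\ln^+(\rho/\boldsymbol\alpha)\le\mathrm E\ln^+\big(2\rho/|u_{\boldsymbol\xi}|^2\big)\le\int_0^{2\rho}\ln(2\rho/y)\,dy=2\rho.$$
Averaging (24) now gives
$$\frac1K\mathrm E\ln\det B=\ln4+2\,\mathrm E\ln\boldsymbol\alpha\ge\ln4-\rho(7-3\ln\rho).$$
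This completes the proof. ∎

## Appendix II: Proof of Theorem 2

### A. Proof of (10) and of the bound for $K=1$

By Lemma 1, $e^{-\lambda\|f^{-1}(y)\|^2}/Z(\lambda)$ is a probability density in $y$. The output entropy is at most the cross-entropy with this density. With $\mathbf x'=f^{-1}(\mathbf y)$, we obtain
$$I(\mathbf x;\mathbf y)\le\ln Z(\lambda)+\lambda\,\mathrm E\|\mathbf x'\|^2-K\ln(\pi eP_N).$$
Minimizing over $\lambda$ shows that
$$\mathrm E\|\mathbf x'\|^2\le KP'\quad\Longrightarrow\quad I(\mathbf x;\mathbf y)\le K\ln S(P'). \tag{25}$$

Since $f(\mathbf x')-f(\mathbf x)=\mathbf n$, Lemma 1 and Jensen's inequality give
$$\mathrm E\|\mathbf x'-\mathbf x\|^2\le K\min\big\{4P_N/3,\ (16P_N/\eta^2)^{1/3}\big\}=KP\Delta^2.$$
By Minkowski's inequality, we may take $P'=P(1+\Delta)^2$. For $b\ge1$, Lemma 2 gives $Z(\lambda/b)\le b^{3K}Z(\lambda)$, and hence $S(bP)\le b^3S(P)$. This proves (10).

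If $K=1$, then $|\mathbf x'|^2=q(|\mathbf y|^2)$, where $q$ is the inverse of $p\mapsto p+\eta^2p^3$ on $[0,\infty)$. This function is concave and satisfies $q'\le1$. Thus
$$\mathrm E\big[|\mathbf x'|^2\,\big|\,\mathbf x\big]\le q(|f(\mathbf x)|^2+P_N)\le|\mathbf x|^2+P_N,$$
and we may take $P'=P+P_N$.

### B. Proof of (11)

For a Hermitian matrix $X$, define $\Psi(X)=K^{-1}\ln\det(I+4\eta^2X^2)$. The ordered eigenvalues of Hermitian matrices satisfy $\sum_i|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_1$ by Lidskii's theorem [19]. Hence
$$|\Psi(X)-\Psi(Y)|\le2\eta\|X-Y\|_1/K. \tag{26}$$
The bound (11) follows from (20), (21), and the next lemma.

**Lemma 3.** If $h(\mathbf x)$ is finite and $\mathrm E\|\mathbf x\|^2\le KP$, then
$$\frac1Kh(\mathbf x)+\mathrm E\Psi(A(\mathbf x))\le\ln\big(\pi eP(1+4a^2)\big)+\epsilon_0.$$

*Proof:* By scaling, assume $P=1$ and $\eta=a$. Put $b=2a$.

Let $\psi(y)=\ln(1+y^2)$ for $y\ge2$, and $\psi(y)=\ln5+\frac45(y-2)$ for $0\le y\le2$. This function is increasing and concave. The difference $\psi(y)-\ln(1+y^2)$ is positive at $0$, increases to $\ln4-1.2<0.19$ at $y=1/2$, and decreases to $0$ at $y=2$. By Jensen's inequality, $\mathrm E\Psi(A)\le\psi(b)$. Together with $h(\mathbf x)\le K\ln(\pi e)$, this settles the case $a\ge1$ and gives the bound $0.19$.

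It remains to obtain the bound $7\rho^{1/10}$ when $b<2$. Set
$$\tau=\rho^{1/5},\quad M=\tau^{-1/2},\quad \mathbf w=\min\{|u_{\mathbf x}|^2,M\},\quad \ell=\mathrm E\langle|u_{\mathbf x}|^2-\mathbf w\rangle.$$

*Step 1: A low-entropy description of $\mathcal A[\mathbf w]$.* For a real square-integrable $w$, the quantity $\|\mathcal A[w]\|_F^2/K$ is the quadratic form of the integral operator with kernel $K|\Gamma|^2$. This kernel is symmetric and nonnegative, and its rows average to 1. So the eigenvalues of the operator lie in $[0,1]$. By (23), their squares sum to $K\rho$.

Let $\Pi$ be the projection onto the eigenfunctions with eigenvalue above $\tau^2$. Its rank is at most $K\rho/\tau^4=K\tau$. The ball of radius $M$ in its range can be covered by at most $(3/\tau)^{K\tau}$ closed balls of radius $\tau M$. Let $\mathbf q$ be the index of the first ball containing $\Pi\mathbf w$, and let $\hat{\mathbf w}=\mathrm E[\mathbf w\mid\mathbf q]$. Then
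$$H(\mathbf q)\le K\tau\ln(3/\tau)\le1.3K\sqrt\tau. \tag{27}$$

By convexity, $\Pi\hat{\mathbf w}$ lies in the same ball as $\Pi\mathbf w$. Also, $|\mathbf w-\hat{\mathbf w}|\le M$. Therefore
$$\|\mathcal A[\mathbf w-\hat{\mathbf w}]\|_F^2\le K(4\tau^2M^2+\tau^2M^2)=5K\tau.$$
Using $\|\cdot\|_1\le\sqrt K\|\cdot\|_F$, (17), and (26), we obtain
$$\mathrm E\Psi(A)\le\mathrm E\Psi(\mathcal A[\hat{\mathbf w}])+b\big(\ell+\sqrt{5\tau}\big). \tag{28}$$

*Step 2: The conditional entropy.* Fix $(z,t)$ and a value of $\mathbf q$ of positive probability. The corresponding value $\hat w$ of $\hat{\mathbf w}(z,t)$ is positive, since $\mathbf x$ has a density. Consider the density on $\mathbb C$ proportional to
$$\exp\Big(-\frac{\min\{|u|^2,M\}}{\hat w}-\frac{(|u|^2-M)^+}2\Big).$$
Its normalizing constant is at most $\pi(\hat w+2e^{-M/\hat w})\le\pi\hat w\,e^{1/M}$, where we used $e^{-y}\le1/(ey)$. Bounding entropy by cross-entropy gives
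$$h(u_{\mathbf x}(z,t)\mid\mathbf q)\le\ln(\pi e)+\mathrm E\ln\hat{\mathbf w}(z,t)+\tfrac12\mathrm E\big(|u_{\mathbf x}(z,t)|^2-M\big)^++\sqrt\tau.$$

For fixed $z$ and $t$, the samples $u_x(z,t+iT/K)$, $i=1,\dots,K$, are a unitary transform of $x$. Apply subadditivity of entropy to these samples, average over $(z,t)$, and use (18) with $\varphi=-\ln$. This gives
$$\frac1Kh(\mathbf x\mid\mathbf q)\le\ln(\pi e)+\frac1K\mathrm E\ln\det\mathcal A[\hat{\mathbf w}]+\frac\ell2+\sqrt\tau. \tag{29}$$

*Step 3: Combining the bounds.* The function $\Phi(y)=\ln y+\ln(1+b^2y^2)$ is increasing. It is concave, because
$$y^2\Phi''(y)=-\frac{1+3b^4y^4}{(1+b^2y^2)^2}.$$
Since $\mathrm E\operatorname{tr}\mathcal A[\hat{\mathbf w}]\le K(1-\ell)$, the tangent at $y=1$ gives
$$\frac1K\mathrm E\operatorname{tr}\Phi(\mathcal A[\hat{\mathbf w}])\le\Phi(1)-\Phi'(1)\ell.$$
For $0\le b\le2$,
$$\Phi'(1)=1+b-\frac{b(b-1)^2}{1+b^2}\ge b+\frac12.$$
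Thus the terms containing $\ell$ have a nonpositive sum when we add (28) and (29). Using $h(\mathbf x)\le h(\mathbf x\mid\mathbf q)+H(\mathbf q)$ and (27), we conclude that
$$\frac1Kh(\mathbf x)+\mathrm E\Psi(A)\le\ln(\pi e)+\Phi(1)+(2.3+2\sqrt5)\sqrt\tau.$$
The last term is less than $7\rho^{1/10}$. ∎

## Appendix III: Proof of Theorem 3

Define $Z_\infty$ and $S_\infty$ as in (8), with $f$ replaced by $f_\infty=j\eta g_{\mathcal K}$. The polynomial $\det B(x)$ is homogeneous of degree $4K$, so
$$Z_\infty(\lambda)=\pi^K\eta^{2K}\lambda^{-3K}\,\mathrm E\det B(\boldsymbol\xi).$$
The minimizer is $\lambda=3/P$, which gives $S_\infty(P)=c\,\eta^2P^3/P_N$. By (20), $S\ge S_\infty$. Theorem 1 then gives the left inequality in (12).

By Lemma 1, the proof of (25) also applies with $S_\infty$ and $\mathbf x'=f_\infty^{-1}(\mathbf y)$. Now $f_\infty(\mathbf x')-f_\infty(\mathbf x)=\mathbf x+\mathbf n$, so
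$$\mathrm E\|\mathbf x'-\mathbf x\|^2\le\Big(\frac{4K}\eta\Big)^{2/3}\big(\mathrm E\|\mathbf x+\mathbf n\|^2\big)^{1/3}\le KP\Big(\frac{16(1+1/s)}{a^2}\Big)^{1/3}.$$
Minkowski's inequality and the formula for $S_\infty$ give the right inequality in (12).

Finally, let $P\to\infty$. Comparing (9) with (12) gives $c\ge c_0$. Combining $S_\infty\le S$ with (11) gives $c\le4$. ∎

## Appendix IV: Proof of Theorem 4

### A. The derivative of the full nonlinear term

Let $g=(g_l)_{l\in\mathbb Z}$, and let $G$ consist of the rows of $Dg(x)$ with $l\notin\mathcal K$.

**Lemma 4.** We have $\|Dg(x)\|_1\le2\kappa Kp$. If $\zeta>0$, then $\|G\|_1\le2\epsilon Kp$.

*Proof:* The operator $Dg(x)$ is the average over $z$ of the maps that send $v$ to the coefficients, in the basis $\phi_l(z,\cdot)$, of
$$u_x\Big(3\operatorname{Re}(\sqrt K\,\bar u_xu_v)+j\operatorname{Im}(\sqrt K\,\bar u_xu_v)\Big).$$
Fix $z$. The maps $v\mapsto\operatorname{Re}(\sqrt K\bar u_xu_v)$ and $v\mapsto\operatorname{Im}(\sqrt K\bar u_xu_v)$ each have squared Frobenius norm $Kp$. They take values in the real trigonometric polynomials of degree less than $K$. This space has an orthonormal basis whose squares sum to $2K-1$ pointwise. So multiplication by $u_x$ on it has squared Frobenius norm $(2K-1)p$. Since $\|XY\|_1\le\|X\|_F\|Y\|_F$, we get $\|Dg\|_1\le4\sqrt2Kp$.

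We also have $\|Dg\|_1\le\operatorname{tr}B+\|G\|_1=4Kp+\|G\|_1$. It remains to bound $\|G\|_1$ for $\zeta>0$.

Differentiating (4) and setting $d=m-k$ gives, for $l\notin\mathcal K$,
$$(Gv)_l=\frac1K\sum_{0<|d|<K}\ \sum_{m\in\mathcal K}x_{l-d}\,\chi\big(d(l-m)\big)\big(2\bar x_{m-d}v_m+x_m\bar v_{m-d}\big).$$
Let $N_d$ be the supremum, over vectors $r$ with $\|r\|\le\|x\|$, of
$$\Big\|\big[x_{l-d}\,\chi(d(l-m))\,r_m\big]_{l\notin\mathcal K,\,m\in\mathcal K}\Big\|_1.$$
Shifts and conjugation are contractions, and viewing a complex matrix as a real one doubles $\|\cdot\|_1$. Hence $\|G\|_1\le(6/K)\sum_dN_d$.

Fix $\tau>0$. Call a row *near* if its distance from $\mathcal K$ is at most $\tau K$, and *far* otherwise. By (5), $\chi(d(l-m))$ is an average of products of a unimodular function of $l$ and a unimodular function of $m$. So any set $U$ of rows contributes at most
$$\|x\|\Big(\sum_{l\in U}|x_{l-d}|^2\Big)^{1/2} \tag{30}$$
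to $N_d$. There are at most $2\tau K$ near rows. By the Cauchy–Schwarz inequality in $d$, they contribute at most $2K\sqrt\tau\|x\|^2$ to $\sum_dN_d$.

For the far rows with $l>K+\tau K$, write
$$\chi(d(l-m))=\frac{1-e^{-j\vartheta dl}e^{j\vartheta dm}}{j\vartheta d}\int_0^\infty e^{-y(l-K)}e^{-y(K-m)}dy.$$
This represents the block as a difference of two integrals of rank-one matrices. Its contribution to $N_d$ is at most $2\|x\|^2/(|\vartheta d|\tau K)$. The far rows below $\mathcal K$ obey the same bound. Using (30) and $|\vartheta|=\zeta/K^2$, all far rows together contribute at most
$$\|x\|^2\sum_{0<|d|<K}\min\Big\{1,\frac{4K}{\zeta\tau|d|}\Big\}\le\|x\|^2\sum_{0<|d|<K}\sqrt{\frac{4K}{\zeta\tau|d|}}\le\frac{8K\|x\|^2}{\sqrt{\zeta\tau}}.$$
With $\tau=4/\sqrt\zeta$, we get $\sum_dN_d\le8K\zeta^{-1/4}\|x\|^2$. Thus $\|G\|_1\le48\zeta^{-1/4}\|x\|^2=2\epsilon Kp$. ∎

### B. Proof of (13)

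At most $3K-2$ outputs depend on the input. By deleting or appending outputs that contain only noise, we may write $\mathbf y=F(\mathbf x)+\mathbf n\in\mathbb C^{3K}$ without changing the mutual information.

Let $\mathbf n'\sim\mathcal{CN}(0,P_NI_K)$ be independent of $(\mathbf x,\mathbf n)$. In real coordinates, define
$$D=DF(\mathbf x),\qquad\Sigma=(D^{\mathsf T}D+\delta^2I)^{-1},\qquad\Lambda(\mathbf x)=-\frac1{2K}\ln\det\Sigma,$$
$$\mathbf v=\Sigma D^{\mathsf T}\mathbf n+\Sigma^{1/2}\mathbf n',\qquad\mathbf x'=\mathbf x+\mathbf v,\qquad\sigma^2=2P_N/\delta^2.$$
Bound $(y^2+\delta^2)^{1/2}$ by $y+\delta$ for each of the $2K$ singular values $y$ of $D$. Jensen's inequality and Lemma 4 then give
$$\Lambda(x)\le2\ln\Big(\delta+\frac{\|D\|_1}{2K}\Big)\le2\ln(1+\delta+\kappa\eta p). \tag{31}$$

Given $\mathbf x$, the vector $\mathbf v$ is centered Gaussian, with real covariance
$$\tfrac12P_N(\Sigma D^{\mathsf T}D\Sigma+\Sigma)\preceq\tfrac12\sigma^2I.$$
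It can be completed to a $\mathcal{CN}(0,\sigma^2I_K)$ vector by adding a conditionally independent Gaussian vector. Hence
$$\mathrm E\|\mathbf x'\|^2\le K(P+\sigma^2),\qquad\mathrm E\big[|u_{\mathbf v}|^{2m}\,\big|\,\mathbf x\big]\le m!\,\sigma^{2m},\quad m=1,2,3. \tag{32}$$

Let $\mathbf r=F(\mathbf x')-F(\mathbf x)-D\mathbf v$. By (4) and Bessel's inequality,
$$\|\mathbf r\|^2\le K\eta^2\Big\langle\big|2u_{\mathbf x}|u_{\mathbf v}|^2+\bar u_{\mathbf x}u_{\mathbf v}^2+|u_{\mathbf v}|^2u_{\mathbf v}\big|^2\Big\rangle.$$
Terms of degree five in $\mathbf v$ have zero mean. By (32),
$$\mathrm E\|\mathbf r\|^2\le K\eta^2(18P\sigma^4+6\sigma^6)=3KP_NR^2.$$

The matrix $V=D\Sigma D^{\mathsf T}$ satisfies $0\preceq V\preceq I$. So the conditional covariance of $\mathbf n-D\mathbf v$ is $\frac12P_N((I-V)^2+V)\preceq\frac12P_NI$. Since $\mathbf y-F(\mathbf x')=\mathbf n-D\mathbf v-\mathbf r$, Minkowski's inequality and the Gaussian entropy bound give
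$$h(\mathbf y\mid\mathbf x')\le3K\ln\big(\pi eP_N(1+R)^2\big).$$

Given $(\mathbf x,\mathbf y)$, only $\mathbf n'$ is random in $\mathbf x'$. Thus
$$h(\mathbf x'\mid\mathbf y)\ge h(\mathbf x'\mid\mathbf x,\mathbf y)=K\ln(\pi eP_N)-K\,\mathrm E\Lambda(\mathbf x).$$
By (31) and (32), both $h(\mathbf x')$ and $h(\mathbf x'\mid\mathbf y)$ are finite. So is $h(\mathbf y)$, because $\mathrm E\|\mathbf y\|^{2/3}<\infty$. The identity $h(\mathbf y)=h(\mathbf x')+h(\mathbf y\mid\mathbf x')-h(\mathbf x'\mid\mathbf y)$ now yields
$$\frac1KI(\mathbf x;\mathbf y)\le\frac1Kh(\mathbf x')-\ln(\pi eP_N)+\mathrm E\Lambda(\mathbf x)+6\ln(1+R). \tag{33}$$
Use $h(\mathbf x')\le K\ln(\pi e(P+\sigma^2))$, and apply Jensen's inequality to (31). This gives (13).

### C. Proof of (14)

The lower bound follows from (9), since $\ln0.945>-0.06$.

For the upper bound, take $\delta=5\delta_0$ with $\delta_0=\max\{1,a,(a/s)^{1/3}\}$. Then $\delta_0^4\ge a^2/s$ and $\delta_0^6\ge a^2/s^2$, so $R<0.2$. Also,
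$$s\delta_0^2=\max\{s,\ sa^2,\ (sa^2)^{1/3}\}\le1+s+sa^2.$$
Substituting into (13) gives
$$\mathcal C-\ln(1+s+sa^2)\le\ln1.08+2\ln(6+2\sqrt2)+6\ln1.2<5.6.\qquad∎$$

## Appendix V: Proof of Theorem 5

### A. Proof of (7)

The terms of (6) with $i=k$ or $m=k$ contribute at most $2/K$. For the other terms, use $|\chi(q)|\le\min\{1,2K^2/(\zeta|q|)\}$. Each pair $(i-k,m-k)$ occurs at most $K$ times. Comparing the sum with an integral bounds their contribution by
$$4\int_0^1\!\!\int_0^1\min\Big\{1,\frac4{\zeta^2y^2y'^2}\Big\}dy'\,dy\le4\int_0^1\min\Big\{1,\frac4{\zeta y}\Big\}dy=\frac{16}\zeta\ln\frac{e\zeta}4.$$

### B. Proof of (16)

All implied constants below are absolute. Set
$$\nu=\min\{s,\zeta,K\}^{-1/12}\le1,\qquad\theta=s^{-1/6},\qquad\delta=\theta\max\{1,a\}.$$
Then $\theta\le\nu^2$, $\epsilon\le24\nu^2$, $\sigma^2\le2\theta^4P$, and $R=O(\theta)$. By (7), $\rho=O(K^{-1}+\zeta^{-5/6})=O(\nu^{10})$.

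By Theorem 1, i.i.d. Gaussian symbols achieve at least
$$\ln\big(s(1+4a^2)\big)-\rho(7-3\ln\rho)=\ln\big(s(1+4a^2)\big)-O(\nu).$$
It remains to prove the matching upper bound on $\mathcal C$.

If $a\ge1/\nu$, then (13) with $\kappa\le2+\epsilon$ gives
$$\mathcal C\le\ln(4sa^2)+O(1/a+\theta+\epsilon)\le\ln\big(s(1+4a^2)\big)+O(\nu).$$

Suppose now that $a<1/\nu$. In the notation of Appendix IV,
$$D^{\mathsf T}D+\delta^2I=(Df)^{\mathsf T}Df+Y^{\mathsf T}Y,$$
where $Y$ is formed by stacking $\delta I$ and the observed rows of $\eta G$. Lemmas 1 and 4 give
$$\|Y(Df)^{-1}\|_1\le\frac{4K}{\sqrt3}(\epsilon\eta p+\delta).$$
Factor out $Df$ and apply $\frac12\ln(1+y^2)\le y$ to the singular values of $Y(Df)^{-1}$. Together with (20), this gives
$$\mathrm E\Lambda(\mathbf x)\le\mathrm E\Psi(A(\mathbf x))+\frac4{\sqrt3}(\epsilon a+\delta)=\mathrm E\Psi(A(\mathbf x))+O(\nu).$$
By (17), (26), and (32),
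$$\mathrm E\Psi(A(\mathbf x))-\mathrm E\Psi(A(\mathbf x'))\le2\eta(2\sigma\sqrt P+\sigma^2)=O(a\theta^2)=O(\nu).$$
Substitute these two bounds into (33), and apply Lemma 3 to $\mathbf x'$ with power $P(1+2\theta^4)$. We obtain
$$\frac1KI(\mathbf x;\mathbf y)\le\ln\big(s(1+4a^2)\big)+3\ln(1+2\theta^4)+7\rho^{1/10}+O(\nu).$$
Every error term is $O(\nu)$, uniformly in the input. This proves (16). ∎
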